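\documentclass[12pt,a4paper]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\barFDP}{\overline{\mathrm{FDP}}}
\newcommand{\whS}{\widehat S}
\newcommand{\whL}{\widehat L}
\newcommand{\bk}{\boldsymbol k}
\newcommand{\bv}{\boldsymbol v}

\title{A short proof of the knockoff closed testing shortcut via least favorable sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Li, Maathuis and Goeman that two simultaneous false discovery proportion bounds for knockoffs coincide: one based on joint $k$-familywise error rate control with interpolation, and one based on closed testing. We first observe that, among all sets missing at most $d$ elements of a given rejection set, one explicit set is the hardest to reject. We then read off the theorem from the local test of this set, without recursion, case distinctions or auxiliary results. The same argument proves their more general theorem on nested sets. Finally, we derive a closed formula for critical values that grow with the size of the intersection.
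\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Simultaneous inference with knockoffs}

In exploratory variable selection, the set of variables to report is often chosen after looking at the data. A simultaneous bound on the false discovery proportion (FDP) allows for this \citep{GW06,GS11}. If $\mathcal N\subseteq[p]=\{1,\dots,p\}$ indexes the null variables and $\alpha\in(0,1)$, such a bound is a random function $\barFDP$ with
\[
\mathbb P\left(\frac{|R\cap\mathcal N|}{\max\{1,|R|\}}\le\barFDP(R),\ \forall R\subseteq[p]\right)\ge1-\alpha .
\]

For the knockoff statistics of \citet{BC15} and \citet{CFJL18}, a bound of this kind was found by \citet{KR20}. \citet{LMG24} generalized it in two ways. They interpolated between several sets with $k$-familywise error rate ($k$-FWER) control \citep{JS16}, and they applied closed testing \citep{MPG76} with local tests that count positive signs. Their main theorem says that the two bounds are equal. Thus a procedure defined through $2^p-1$ tests has a closed form, and the interpolation bound can be improved by improving the local tests.

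\subsection{Existing proofs and related results}

\citet[Appendix D.5]{LMG24} deduce their theorem from a general result on nested sets. To prove that result, they cut $R$ into layers and fill a subset of $R$ recursively, one layer at a time. Separate case analyses then show that closed testing does not reject this subset, that it rejects every larger one, and that the size of the subset equals the interpolation bound.

We know of no other complete proof in the literature, but a shorter one can be assembled in two stages. One first shows that the sets not rejected by closed testing are exactly those that satisfy all the $k$-FWER constraints. One then maximizes over these sets by Proposition~2.5 of \citet{BNR20}, which says that interpolation is optimal for nested families; see \citet{DBNR20} for an extension to forests. This is the closest earlier result, and quoting it leaves the combinatorial work inside its proof. \citet{GMKS19} use a similar two-stage plan for Simes local tests.

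General results on closed testing give less. The method of \citet{GHS21} yields only one inequality, as \citet{LMG24} point out. \citet{TLH26} and \citet{PBD26} characterize the bounds that come from closed testing with \emph{some} local tests, whereas the theorem concerns prescribed ones.

\subsection{Outline and contributions}

Section~\ref{sec:prelim} defines the two bounds. In Section~\ref{sec:main} we state the theorem and describe the least favorable set that drives our proof. The complete proof, in Appendix~\ref{app:main}, consists of one pair of inequalities and one chain of equivalences, and it uses only the definitions. Each of the two stages above shrinks to a single inequality, and the same set makes both inequalities tight.

In Section~\ref{sec:general} we apply the argument to the general result of \citet{LMG24}. This also proves the proposition of \citet{BNR20}. We then treat size-dependent critical values. Neither extension is needed for the main proof. Section~\ref{sec:disc} discusses the limits of the argument.

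The ingredients have precedents. Keeping the weakest evidence and discarding the strongest is the usual source of closed testing shortcuts \citep{H88,GMKS19,D20,FR24}, including Algorithm~3 of \citet{LMG24}. The latter paper also contains the classical passage from binomial to negative binomial counts in \eqref{eq:accept}, the first inequality in \eqref{eq:key}, and the idea of padding a set to make that inequality tight. Our contribution is to combine these ideas while fixing the number of \emph{omitted} elements of $R$, which removes the need for the layered construction.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\bv=(v_1,\dots,v_m)$ and $\bk=(k_1,\dots,k_m)$ are vectors of positive integers, and $x_+=\max\{x,0\}$. \citet{LMG24} take both vectors to be ordered, but we do not need this.

\subsection{Knockoff statistics and joint $k$-FWER control with interpolation}

As in \citet{LMG24}, the knockoff statistics satisfy $|W_1|>\dots>|W_p|>0$. We call an index $j$ \emph{positive} or \emph{negative} according to the sign of $W_j$. The words ``first'' and ``precede'' refer to the usual order on $[p]$.

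The discovery set $\whS(v)$ of \citet{JS16} is $\{j:W_j\ge T\}$, where $T$ is the absolute value of the $v$-th negative statistic, or $T=|W_p|$ if there is no such statistic. In other words,
\[
\whS(v)=\{j\in[p]: j\text{ is positive and fewer than $v$ negative indices precede it}\}.
\]
The interpolation bound is $\barFDP^m_{(\bk,\bv)}(R)=\bar t_{\bk}(R)/\max\{1,|R|\}$, where
\begin{equation}\label{eq:interp}
\bar t_{\bk}(R)=\min_{i\in[m]}\min\bigl\{|R|,\ k_i-1+|R\setminus S_i|\bigr\}
\end{equation}
and $S_i=\whS(v_i)$. Its validity rests on the null signs being independent fair coin flips and on a suitable calibration of $(\bk,\bv)$. The identities below are deterministic and use neither.

\subsection{Closed testing and the local tests}

Closed testing starts from a local test of the hypothesis $J\subseteq\mathcal N$ for each $J\subseteq[p]$. We call $J$ \emph{accepted} if its local test does not reject, and the empty set is always accepted. The resulting bound is $\barFDP^{ct}(R)=t(R)/\max\{1,|R|\}$, where $t(R)$ is the largest size of a subset of $R$ that has an accepted superset \citep{GS11}. Since the largest subset of $R$ inside $J$ is $R\cap J$,
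\begin{equation}\label{eq:ct}
t(R)=\max\{|R\cap J|: J\subseteq[p]\text{ is accepted}\}.
\end{equation}

Let $\whL^J(b)$ be the number of positive indices among the first $\min\{b,|J|\}$ elements of $J$. The local test in the theorem of \citet{LMG24} rejects $J$ if and only if
\begin{equation}\label{eq:local}
\whL^J(k_i+v_i-1)\ge k_i\quad\text{for some }i\in[m].
\end{equation}

\section{Exact shortcuts via least favorable sets}

\subsection{Equality of the closed testing and interpolation bounds}\label{sec:main}

The following is the main theorem of \citet[Section 4.2]{LMG24}.

\begin{theorem}\label{thm:main}
For closed testing with the local tests \eqref{eq:local},
\[
\barFDP^{ct}(R)=\barFDP^m_{(\bk,\bv)}(R),\quad R\subseteq[p].
\]
\end{theorem}

The idea is to look for an accepted set that misses at most $d$ elements of $R$. Negative indices work against rejection, so we include them all. Early positive indices do the most to cause rejection, so we spend the $d$ omissions on them. This gives
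\begin{equation}\label{eq:Jd}
J_d=\{\text{all negative indices}\}\cup\{\text{positive elements of $R$, except the first $d$}\},
\end{equation}
where the second part is empty if $R$ has at most $d$ positive elements. Appendix~\ref{app:main} shows that $J_d$ is least favorable for all $m$ components of the test at once, and that $J_d$ is accepted exactly when $\bar t_{\bk}(R)\ge|R|-d$.

As an illustration, take $p=9$ with negative indices $4$ and $8$, and let $R$ consist of the seven positive indices. Take $\bv=(1,2)$ and $\bk=(3,4)$, which are chosen for readability and are not calibrated. Table~\ref{tab:ex} shows that $J_d$ is first accepted at $d=3$, so $t(R)=7-3=4$. Formula \eqref{eq:interp} gives the same value, $\min\{7,\,2+4,\,3+1\}=4$.

\begin{table}[ht]
\centering
\begin{tabular}{crccl}
\toprule
$d$ & Signs along $J_d$ & $\whL^{J_d}(3)$ & $\whL^{J_d}(5)$ & Local test\\
\midrule
0 & \texttt{+++-+++-+} & 3 & 4 & rejects\\
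1 & \texttt{++-+++-+} & 2 & 4 & rejects\\
2 & \texttt{+-+++-+} & 2 & 4 & rejects\\
3 & \texttt{-+++-+} & 2 & 3 & accepts\\
\bottomrule
\end{tabular}
\caption{The sets $J_d$ in the example. The two critical values are $3$ and $4$.}\label{tab:ex}
\end{table}

\subsection{Generalization to nested sets and size-dependent critical values}\label{sec:general}

The argument uses very little about knockoffs, and it applies to any nested family.

\begin{theorem}\label{thm:general}
Let $S_1\subseteq\dots\subseteq S_m\subseteq[p]$ be any nested sets, and let $N=[p]\setminus S_m$. Let $n_1,\dots,n_m$ be functions on the subsets of $[p]$ with $n_i(\emptyset)=0$ and
\[
n_i(J)\ge|J\cap S_i|,\quad\text{with equality whenever }J\supseteq N.
\]
If $J$ is accepted exactly when $n_i(J)<k_i$ for all $i\in[m]$, then $t(R)$ is given by \eqref{eq:interp} for every $R\subseteq[p]$.
\end{theorem}

The general theorem in Appendix~D.5 of \citet{LMG24} is the case $n_i(J)=|S_i^J|$, for sets $S_i^J\subseteq J$ that satisfy $J\cap S_i=S_i^{J\cup N}\subseteq S_i^J$. Proposition~2.5 of \citet{BNR20} is the case $n_i(J)=|J\cap S_i|$.

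We now return to $S_i=\whS(v_i)$. \citet[Section 4.3]{LMG24} improve their bound by letting $\bk$ depend on the size of the tested set, and they compute the result by a search with up to $O(p^2)$ steps for each $R$. When the dependence is monotone, there is again a closed formula. It is the knockoff analogue of the Simes shortcut of \citet{GMKS19}, and the quantity $h$ is modeled on that of \citet{H88}.

\begin{proposition}\label{prop:size}
Let $\bk(0)\le\dots\le\bk(p)$ be vectors of positive integers, ordered coordinatewise, and test each $J$ by \eqref{eq:local} with $\bk=\bk(|J|)$. Let
\[
h=\max\bigl\{s\in\{0,\dots,p\}:\bar t_{\bk(s)}([p])\ge s\bigr\}.
\]
Then $t(R)=\bar t_{\bk(h)}(R)$ for every $R\subseteq[p]$.
\end{proposition}

The value $h$ does not depend on $R$ and can be found in $O(mp)$ operations. We do not claim that the greedy calibration of \citet{LMG24} is always monotone in $s$. Replacing $k_i(s)$ by $\max_{r\le s}k_i(r)$ enforces monotonicity. By \eqref{eq:accept} below, this keeps the local tests valid, although it may cost power.

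\section{Discussion}\label{sec:disc}

We proved the equality of the two bounds by exhibiting, for each number of omissions, one set that is least favorable for every component of the local test. Nestedness is what makes this possible, since the same omissions serve all the sets $S_i$. Without it, Theorem~\ref{thm:general} fails. For $p=2$, $S_i=\{i\}$, $k_1=k_2=1$ and $n_i(J)=|J\cap S_i|$, we have $t([2])=0$, while \eqref{eq:interp} gives $1$.

Our argument does not cover the rank-weighted local tests of \citet{LMG24}, because there the addition of a negative index can raise the weights of the positive ones. It would be interesting to know whether those tests also admit a closed formula.

\appendix
\newpage

\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\section{Main proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $n_i(J)$ count the positive elements of $J$ that are preceded by fewer than $v_i$ negative elements of $J$. The $k_i$-th positive element of $J$, if it exists, is among the first $k_i+v_i-1$ elements of $J$ exactly when fewer than $v_i$ negative elements of $J$ precede it. So \eqref{eq:local} says that
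\begin{equation}\label{eq:accept}
J\text{ is accepted}\iff n_i(J)<k_i\ \text{ for all }i\in[m].
\end{equation}

Fix $R$ and an integer $d\ge0$. Every $J$ with $|R\setminus J|\le d$ satisfies
\begin{equation}\label{eq:key}
n_i(J)\ \ge\ |J\cap S_i|\ \ge\ \bigl(|R\cap S_i|-d\bigr)_+,\quad i\in[m],
\end{equation}
because an index has no more negative predecessors in $J$ than in $[p]$, and $J$ misses at most $d$ elements of $R\cap S_i$. One such $J$ is the set $J_d$ in \eqref{eq:Jd}, and for it both inequalities are equalities. The first is an equality because $J_d$ contains every negative index, and the second because $R\cap S_i$ is an initial segment of the positive elements of $R$. Hence
\begin{align*}
t(R)\ge|R|-d
&\iff\text{some $J$ with $|R\setminus J|\le d$ is accepted} &&\text{by \eqref{eq:ct}}\\
&\iff |R\cap S_i|-d\le k_i-1\ \text{ for all }i\in[m] &&\text{by \eqref{eq:accept}, \eqref{eq:key}}\\
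&\iff \bar t_{\bk}(R)\ge|R|-d &&\text{by \eqref{eq:interp}},
\end{align*}
where the backward direction of the middle step takes $J=J_d$ and uses $k_i\ge1$. Both $t(R)$ and $\bar t_{\bk}(R)$ are integers not exceeding $|R|$, and $d\ge0$ was arbitrary, so they are equal.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
Order $S_m$ so that every $S_i$ is an initial segment. Let $J_d$ consist of $N$ and all elements of $R\cap S_m$ except the first $d$, so that $|R\setminus J_d|\le d$. By assumption, \eqref{eq:accept} holds, and \eqref{eq:key} holds whenever $|R\setminus J|\le d$. For $J=J_d$, the first inequality in \eqref{eq:key} is an equality because $J_d\supseteq N$, and the second because $R\cap S_i$ is an initial segment of $R\cap S_m$. The three equivalences in Appendix~\ref{app:main} now apply unchanged.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:size}}

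\begin{proof}
With $n_i$ as in Appendix~\ref{app:main}, call $J$ \emph{$s$-accepted} if $n_i(J)<k_i(s)$ for all $i\in[m]$. This property is preserved when $s$ increases, and $J$ is accepted exactly when it is $|J|$-accepted. Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:fixed}
\bar t_{\bk(s)}(R)=\max\{|R\cap J|:J\text{ is $s$-accepted}\}.
\end{equation}
If $J$ is accepted, then \eqref{eq:fixed} with $R=[p]$ and $s=|J|$ shows that $|J|\le h$, so $J$ is $h$-accepted. Hence $t(R)\le\bar t_{\bk(h)}(R)$ for all $R$.

Conversely, for $s=h$ the maximum in \eqref{eq:fixed} is attained by a set $J$ that is maximal under inclusion among the $h$-accepted sets. It suffices to show that $|J|\ge h$, since $J$ is then accepted. We may assume that $J\ne[p]$.

Adding a negative index increases no $n_i$, so $J$ contains all negative indices. Hence $n_i(J')=|J'\cap S_i|$ for every $J'\supseteq J$. Let $j$ be the largest index outside $J$. Since $J\cup\{j\}$ is not $h$-accepted, there is an $i$ with $j\in S_i$ and $|J\cap S_i|=k_i(h)-1$. Every index outside $J$ is positive and at most $j$, so it lies in $S_i$. Therefore
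\[
|J|=k_i(h)-1+|[p]\setminus S_i|\ \ge\ \bar t_{\bk(h)}([p])\ \ge\ h.\qedhere
\]
\end{proof}

\end{document}
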